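\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{exmp}[defn]{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\op}{\mathsf{op}}
\newcommand{\SP}{\Sigma_2^p}
\newcommand{\PP}{\Pi_2^p}

\title{The Complexity of Minimising\\ Open Boolean Equation Systems and Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of replacing an open Boolean equation system by an
equivalent one with as few binary operators as possible. If every bound
variable must keep its solution, we show that deciding whether a given number
of operators suffices is $\SP$-complete, and that deciding whether a system
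is minimal is $\PP$-complete, under many-one reductions. The same holds if
only one variable must keep its solution, provided that the systems are
alternation-free. Our lower bounds also apply to acyclic systems with
arbitrary binary connectives. It follows that minimising the number of gates
of a given single-output Boolean circuit is $\SP$-complete over the monotone,
the De Morgan and the full binary basis. This settles the circuit version of
the minimisation problem of Meyer and Stockmeyer. The main tool is a
construction that packs many functions into one and increases the optimal
number of gates by an exactly known amount.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model checking and equivalence checking problems are routinely translated
into \emph{Boolean equation systems (BESs)}~\cite{Mad97}. These systems tend
to be large, so it pays to shrink them. Reniers and Willemse~\cite{RW10} do
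this for closed systems by taking the bisimulation quotient of a
\emph{structure graph}. For reasons of complexity they use only the
associativity and commutativity of the Boolean operators. As directions for
further work they name weaker equivalences and the minimisation of
\emph{open} systems, in which some variables are left unbound.

Both directions lead to the same question: if every sound transformation is
allowed, how hard is it to reach a smallest system? For a closed system this
amounts to solving it. An open system defines Boolean functions of its unbound
variables, and comparing two such functions is coNP-complete. That alone is no
great obstacle. With polynomially many calls to a SAT solver one can merge
all variables with equal functions, and so take the coarsest sound quotient.
One might hope that further transformations, checked in the same way, lead to
a smallest system in polynomially many steps.

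We show that no such procedure exists unless the polynomial hierarchy
collapses. We measure a system by its number of binary operators. In each of
the following settings, it is $\SP$-complete to decide whether a given number
of operators suffices, and $\PP$-complete to decide whether the given system
is already minimal.
\begin{enumerate}
\item The systems are arbitrary open BESs, and the function of every bound
variable must be kept (Theorem~\ref{thm:global}).
\item The systems are alternation-free open BESs, and the function of one
designated variable must be kept (Theorem~\ref{thm:local}).
\item The systems are single-output Boolean circuits, over any basis of
connectives of arity at most two that contains $\wedge$ and $\vee$
(Corollary~\ref{cor:circuits}).
\end{enumerate}
All reductions are deterministic polynomial-time many-one reductions. The
first two settings correspond to global and local model checking. We leave
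open the case of one designated variable in systems with alternation.

The difficulty is that a reduction must control the optimal size of a system
that contains a hard formula, while lower bounds for systems with sharing are
scarce. In the first setting we avoid this by giving every intermediate result
its own variable, so that each costs exactly one operator. In the other two
settings there is only one output, and nothing seems to force a smaller system
to compute the intermediate results at all. Our main technical result, the
Packing Theorem~\ref{thm:packing}, forces it to. The functions are inserted,
repeatedly, into a long chain of alternating conjunctions and disjunctions of
fresh variables. We prove that every section of this chain either wastes a
gate or exposes a node that computes the function inserted there.

\paragraph{Related Work.}
Structure graphs were developed further in~\cite{KRW12}. Coarser equivalences,
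including variants of stuttering equivalence, are compared in~\cite{CKW18} in
the language of parity games. That work concerns quotients, not smallest
systems. Polynomial-time algorithms for parity games, and hence for closed
systems, have recently been announced, see~\cite{Com26}; we do not use them.

Minimisation of Boolean expressions is the problem that led Meyer and
Stockmeyer~\cite{MS72} to define the polynomial hierarchy.
Umans~\cite{Uma01} proved it $\SP$-complete for disjunctive normal forms.
Buchfuhrer and Umans~\cite{BU11} proved $\SP$-completeness for formulae under
Turing reductions and left the case of circuits open. Jaakkola~\cite{Jaa26}
recently obtained a many-one reduction for formulae. For circuits,
coNP-hardness is known, also in the monotone case~\cite{HS11}, and hardness of
approximating monotone circuit size under the exponential time hypothesis is
studied in~\cite{CRGS26}. We know of no earlier proof of $\SP$-hardness for
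circuits, monotone or not.

The closest work in method is that of Ilango, Loff and Oliveira~\cite{ILO20},
who prove NP-hardness for multi-output functions given by truth tables. The
idea of turning all gates of an auxiliary circuit into outputs, so that the
remaining cost measures a set cover, is theirs. Succinct covering problems at
the second level of the hierarchy go back to Umans~\cite{Uma99}. The proof of
the Packing Theorem uses classical gate elimination~\cite{Sch74,Pau77}. Our
inputs are circuits, so our results say nothing about the minimum circuit size
problem for truth tables.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation for equation systems and their
graphs. Section~\ref{sec:global} treats minimisation that keeps all bound
variables. Section~\ref{sec:local} proves the Packing Theorem and treats a
single variable. Section~\ref{sec:app} applies the results to circuits and to
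minimisation procedures, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We write $0$ and $1$ for false and true.

\begin{defn}
Boolean equation systems and their right-hand sides are given by
\[
\mc{E} ::= \epsilon \mid (\sigma X=f)\,\mc{E},
\qquad
f ::= 0 \mid 1 \mid X \mid f\vee f \mid f\wedge f,
\]
where $\sigma\in\{\mu,\nu\}$ and no variable has two equations. Variables with
an equation are \emph{bound}; the others are \emph{inputs}. The solution in an
environment $\eta$ is given by $\sem{\epsilon}\eta=\eta$ and
\[
\sem{(\sigma X=f)\,\mc{E}}\eta
=\sem{\mc{E}}\bigl(\eta[X:=\sem{f}(\sem{\mc{E}}\eta[X:=e_\sigma])]\bigr),
\qquad e_\mu=0,\quad e_\nu=1 .
\]
The \emph{function} of a variable or subformula maps $\eta$ to its value in
$\sem{\mc{E}}\eta$. The number of occurrences of $\wedge$ and $\vee$ in
$\mc{E}$ is denoted $\op(\mc{E})$.
\end{defn}

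All these functions are monotone and depend only on the inputs. The dependency
graph has an edge from $X$ to each variable in the right-hand side of $X$. A
system is \emph{recursion-free} if this graph is acyclic, and
\emph{alternation-free} if variables in the same strongly connected component
have the same fixed-point symbol.

We use the standard game. Its positions are the variables and the occurrences
of subformulae. Play moves from a bound variable to its right-hand side.
Prover picks an operand of a disjunction, and Refuter one of a conjunction. At
a constant or an input, Prover wins iff it is true in $\eta$. She wins an
infinite play iff the leftmost equation visited infinitely often has symbol
$\nu$. A position has value $1$ if Prover wins from it and $0$ if Refuter
does~\cite{Mad97}, and one of them always has a positional winning
strategy~\cite{EJ91}. Such a strategy can be checked in polynomial time.

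\begin{lem}\label{lem:local}
Replacing positions by their values in $\eta$ changes no value in $\eta$.
Hence, if every play from a position $P$ to an input visits a set $Q$ of
positions, then the values on $Q$ determine the value of $P$.
\end{lem}
\begin{proof}
A winning strategy visits only positions won by the same player, so it remains
winning after the replacement. Once $Q$ has been replaced, no input is
reachable from $P$.
\end{proof}

For counting operators it is convenient to use a graph. It resembles a
structure graph, except that nested operators are not flattened and edges
point from operands to operators.

\begin{defn}
A \emph{network} is a finite directed multigraph whose nodes are inputs and
\emph{gates}, and whose edges are called \emph{wires}. Inputs have no incoming
wires. A gate has two incoming wires, a binary connective and a \emph{sign} in
$\{0,1\}$. We consider two kinds of network.
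\begin{itemize}
\item A \emph{circuit} is acyclic and may use all binary connectives. All its
signs are $0$.
\item An \emph{alternation-free network} uses only $\wedge$ and $\vee$, and
gates in the same strongly connected component have the same sign. Its values
are those of the BES with one equation per gate, with symbol $\mu$ for sign
$0$ and $\nu$ for sign $1$.
\end{itemize}
A network \emph{provides} a function $g$ if some node has function $g$ or
$\neg g$. It is \emph{clean} if every connective depends on both arguments.
\end{defn}

By the game, the order of the equations does not matter for an
alternation-free network. Lemma~\ref{lem:local} clearly holds for circuits too.

\begin{lem}\label{lem:clean}
Consider a network in which constants are also allowed as operands. Suppose
that $t$ of its gates have a constant function or an operand with a constant
function. Then at least $t$ gates can be removed to give a clean network of
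the same kind, without constants and with unchanged signs. Every node $h$ with
a non-constant function has an \emph{heir} $h'$ in the new network with the
same function up to negation. A gate on a path from an input $z$ to $h'$ was
on a path from $z$ to $h$.
\end{lem}
\begin{proof}
Replace all gates with a constant function by constants, using
Lemma~\ref{lem:local}. Suppose that a remaining gate has a constant operand,
or that its connective ignores an argument. Then it copies or negates one
operand. That operand is not the gate itself, since the gate would then be
constant. Delete the gate, make the operand its heir, and let the outgoing
wires of the gate start at the operand. A negation, which arises only in
circuits, is absorbed into the receiving connectives. Values are unchanged,
because an infinite play still ends up among gates of the same sign. Every new
path comes from an old one by skipping the deleted gate. Repeat as long as
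possible.
\end{proof}

An alternation-free system $\mc{E}$ yields an alternation-free network with at
most $\op(\mc{E})$ gates that provides all its non-constant functions. Make
every operator a gate, signed according to its equation. Follow each variable
operand through equations without operators until an operator, an input or a
constant is met; a cycle of such equations has a constant value. Then apply
Lemma~\ref{lem:clean}.

All our reductions start from the following $\SP$-complete
problem~\cite{Sto76,Wra76}: decide the truth of a sentence
\[
\Psi=\exists a_1\dots a_k\ \forall b_1\dots b_l\ \psi ,
\]
where $\psi$ is in disjunctive normal form. We may assume that $k,l\geq1$ and
that no term of $\psi$ is empty.

\section{Minimisation Preserving All Bound Variables}\label{sec:global}

The minimisation of~\cite{RW10} keeps the solution of every bound variable, up
to renaming. Accordingly, we say that $\mc{E}'$ \emph{reproduces} $\mc{E}$ if
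the function of each bound variable of $\mc{E}$ is the function of some bound
variable of $\mc{E}'$. We first turn $\Psi$ into a covering problem, and then
build a system whose optimal size reveals the smallest cover.

\subsection{Covers}

Take inputs $p_0,\dots,p_k$, and two inputs $v^0,v^1$ for each variable $v$ of
$\Psi$. Let $\psi^+$ result from $\psi$ by writing $v^1$ for the literal $v$
and $v^0$ for the literal $\neg v$. For $1\leq i\leq k$ and $e\in\{0,1\}$, put
\[
A=\bigwedge_v (v^0\vee v^1),\qquad
T_0=p_0\vee\psi^+\vee\bigvee_{j=1}^{l}(b_j^0\wedge b_j^1),\qquad
T_{i,e}=p_i\vee(A\wedge a_i^e).
\]
Let $\mc{T}$ consist of $T_0$ and all $T_{i,e}$. A \emph{cover} is a subset of
$\mc{T}$ whose disjunction is equivalent to $\bigvee\mc{T}$. Let $\tau$ be the
least size of a cover.

\begin{lem}\label{lem:cover}
The set $\mc{C}_0=\{T_0,T_{1,1}\}\cup\{T_{i,0}\mid 1\leq i\leq k\}$ is a
cover. We have $\tau=k+1$ if $\Psi$ is true, and $\tau=k+2$ otherwise.
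\end{lem}
\begin{proof}
Since $A$ implies $a_1^0\vee a_1^1$, both $\bigvee\mc{T}$ and
$\bigvee\mc{C}_0$ are equivalent to $T_0\vee p_1\vee\dots\vee p_k\vee A$.

The environments in which just one $p_i$ is true show that a cover contains
$T_0$ and, for each $i\geq 1$, one of $T_{i,0},T_{i,1}$. So $\tau\geq k+1$,
and a cover of size $k+1$ has the form
$\{T_0\}\cup\{T_{i,1-\alpha_i}\mid 1\leq i\leq k\}$ with
$\alpha\in\{0,1\}^k$. This set fails to be a cover iff some environment makes
$A$ true and makes $T_0$, all $p_i$ and all $a_i^{1-\alpha_i}$ false. In such
an environment exactly one of $v^0,v^1$ is true for each $v$, so it encodes an
assignment. That assignment extends $\alpha$ and falsifies $\psi$. Conversely,
every such assignment gives such an environment. Hence the set is a cover iff
$\psi(\alpha,b)$ holds for all $b$.
\end{proof}

\begin{exmp}
Let $\Psi=\exists a\,\forall b\ (a\wedge b)\vee(a\wedge\neg b)$. Then
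$T_0=p_0\vee(a^1\wedge b^1)\vee(a^1\wedge b^0)\vee(b^0\wedge b^1)$. The formula
$A\wedge a^1$ implies $T_0$, so $\{T_0,T_{1,0}\}$ is a cover. It corresponds to
the witness $a=1$.
\end{exmp}

\subsection{From covers to equation systems}

Delete repeated and absorbed terms to write
$T_0=p_0\vee t_1\vee\dots\vee t_n$, where no term $t_j$ contains another. List
the inputs within each term in one fixed order. Take fresh inputs
$u_1,\dots,u_{k+2}$. The \emph{library} consists of the following formulae:
\begin{enumerate}
\item[(a)] the distinct prefixes of length at least two of the terms $t_j$;
\item[(b)] the clauses of $A$, the prefixes of $A$ with at least two clauses,
and the formulae $A\wedge a_i^e$;
\item[(c)] the formulae $p_0\vee t_1\vee\dots\vee t_j$ for $1\leq j\leq n$;
\item[(d)] the formulae $T_{i,e}$;
\item[(e)] the formulae $T\wedge u_1\wedge\dots\wedge u_j$ for $T\in\mc{T}$
and $1\leq j\leq k+2$.
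\end{enumerate}
Let $N$ be their number. Each arises by one operator from inputs and earlier
members of the library. So the library is defined by $N$ recursion-free
equations with one operator each. Let $X_T$ be the variable for
$T\wedge u_1\wedge\dots\wedge u_{k+2}$. For a cover $\mc{C}$, let
$\mc{E}_{\mc{C}}$ consist of these $N$ equations and the equation
\[
\mu X=\bigvee_{T\in\mc{C}}X_T .
\]
Then $\op(\mc{E}_{\mc{C}})=N+|\mc{C}|-1$. The function of $X$ is
\[
G=\Bigl(\bigvee\mc{T}\Bigr)\wedge u_1\wedge\dots\wedge u_{k+2}
\]
for every cover, so all systems $\mc{E}_{\mc{C}}$ reproduce one another.

\begin{lem}\label{lem:distinct}
The $N$ library functions and $G$ are pairwise distinct, also up to negation.
Each depends on at least two inputs.
\end{lem}
\begin{proof}
After absorption, the formulae in (a) and (b) are conjunctions of clauses on
disjoint sets of inputs, and their sets of clauses differ. They do not involve
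any $p_i$ or $u_j$. The formulae in (c) depend on $p_0$ and have different sets
of minimal terms. The formula $T_{i,e}$ depends on $p_i$, on no other $p_j$,
and becomes $A\wedge a_i^e$ when $p_i=0$. A function in (e) determines $j$ by
the inputs on which it depends, and determines $T$ when these $u$'s are set to
$1$. Only $G$ depends on both $p_0$ and $p_1$. The last claim is clear from
these descriptions. Finally, two non-constant monotone functions are never
each other's negation.
\end{proof}

\subsection{Small systems yield small covers}

\begin{lem}\label{lem:lower}
Every BES that reproduces $\mc{E}_{\mc{C}_0}$ has at least $N+\tau-1$
operators. Every network, of either kind, that provides $G$ and all library
functions has at least $N+\tau-1$ gates.
\end{lem}
\begin{proof}
In a network we read ``gate'' for ``operator'' and take functions up to
negation. Each of the $N+1$ functions is the function of some operator
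occurrence. Indeed, in a BES we may follow equations from the variable with
that function until we meet an operator, and we must meet one because the
function is neither constant nor an input. Mark one operator for each library
function, and choose one for $G$. By Lemma~\ref{lem:distinct}, these $N+1$
operators are distinct.

Explore the system from the operator for $G$, moving from operators to operands
and from bound variables to right-hand sides. Stop at marked operators, inputs
and constants. Let $t$ be the number of unmarked operators visited, and let $Q$
be the set of marked operators and inputs reached. The search tree has at most
$t$ branching nodes, each with two children, so $|Q|\leq t+1$. By
Lemma~\ref{lem:local}, the values on $Q$ determine $G$. There are at least
$N+t$ operators, so it suffices to show $|Q|\geq\tau$.

Suppose that $|Q|<\tau$. Since $\tau\leq k+2$, some input $u_j$ is not in $Q$.
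Let $\mc{C}$ be the set of those $T\in\mc{T}$ for which $Q$ contains the marked
operator of some $T\wedge u_1\wedge\dots\wedge u_i$ with $i\geq1$. Then
$|\mc{C}|<\tau$. So some environment makes $\bigvee\mc{T}$ true and every
member of $\mc{C}$ false. Set all $u_i$ to $1$ in it, and then change $u_j$ to
$0$. This changes $G$ from $1$ to $0$. It changes no value on $Q$: the
functions of type (e) in $Q$ stay $0$, and the other members of $Q$ do not
depend on $u_j$. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:global}
Given an open BES $\mc{E}$ and a number $s$, it is $\SP$-complete to decide
whether some BES with at most $s$ operators reproduces $\mc{E}$. It is
$\PP$-complete to decide whether $\mc{E}$ is minimal, that is, whether no BES
with fewer operators reproduces it. Hardness holds already for recursion-free
$\mc{E}$.
\end{thm}
\begin{proof}
The system $\mc{E}_{\mc{C}_0}$ can be built from $\Psi$ in polynomial time and
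has $N+k+1$ operators. By Lemmata~\ref{lem:cover} and~\ref{lem:lower}, it is
reproduced by a system with at most $N+k$ operators iff $\Psi$ is true. This
proves both hardness claims.

For membership we may assume $s<\op(\mc{E})$. A candidate system needs only
polynomially many equations. Indeed, a chain of equations without operators
can be replaced, at each place where it is entered, by one such equation with
the position and symbol of its leftmost member, or by a constant if it runs
into a cycle. Guess the candidate and the correspondence between the
variables. That two corresponding functions differ is witnessed by an
environment and two positional strategies, so correctness of the guess is in
coNP.
\end{proof}

By Lemma~\ref{lem:distinct}, $\mc{E}_{\mc{C}_0}$ also has the least possible
number of equations. The theorem therefore remains true if size is the number
of operators plus the number of equations. This is half the symbol count used
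in the example of~\cite[Section~5]{RW10}.

\section{Minimisation Preserving a Single Variable}\label{sec:local}

We now combine several functions into one while keeping exact control of the
optimal number of gates. Up to Theorem~\ref{thm:packing}, fix one of the two
kinds of network. For alternation-free networks, the functions to be combined
are assumed to be monotone.

\subsection{Packing}

Let
\[
\beta(c_1,\dots,c_7;t)=
c_7\vee(c_6\wedge(c_5\vee(c_4\wedge(c_3\vee(c_2\wedge(c_1\vee t)))))) .
\]
Call $c_i$ \emph{active} if it is $1$ for odd $i$, or $0$ for even $i$, and
\emph{passive} otherwise. If all $c_i$ are passive, then $\beta=t$. Otherwise
$\beta$ equals the active variable of highest index.

\begin{defn}
Let $g_1,\dots,g_M$ be non-constant functions of a tuple $x$ of inputs. Take a
fresh input $z$ and six fresh inputs for each $j$. The \emph{packing} of
$g_1,\dots,g_M$ is the function $F=S_M$, where
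\[
S_0=z,\qquad
S_j=\beta(c^j_1,c^j_2,c^j_3,c^j_4,S_{j-1},c^j_6,c^j_7;\,g_j).
\]
The $j$-th application of $\beta$ is called \emph{block} $j$. It is
\emph{transparent} if $c^j_4=0$, $c^j_6=1$ and $c^j_7=0$.
\end{defn}

A transparent block has $S_j=S_{j-1}$, whatever the values of
$c^j_1,c^j_2,c^j_3$. We analyse the first block and write $c_1,\dots,c_7$ for
its variables, with $c_5=z$. A set $Y$ of these variables \emph{acts through
one bit} if the assignments to $Y$ produce at most two different subfunctions
of $F$.

\begin{lem}\label{lem:three}
Let $i\leq m<j$, where $m$ and $j$ have different parity. Fix any variables of
the first block other than $c_i,c_m,c_j$ to their passive values. Then no set
$Y$ of the remaining variables of the block with $c_i,c_j\in Y$ acts through
one bit.
\end{lem}
\begin{proof}
Make the later blocks transparent, so that $F=S_1$. If $c_m\in Y$, replace $i$
by $m$. Consider three assignments to $Y$: all passive, only $c_i$ active, and
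only $c_j$ active. If the other variables of the block are passive, the first
assignment gives the non-constant function $g_1$ and the other two give
constants. If $i=m$, these constants differ. Otherwise $i<m<j$ and
$c_m\notin Y$. Making $c_m$ active then separates the last two assignments, as
they give the active values of $c_m$ and $c_j$ respectively.
\end{proof}

\subsection{Removing a block}

Let $M\geq1$, and let $\mc{N}$ be a clean network that provides $F$ at a node
$o$. A node is \emph{live} if it is $o$ or has a path to $o$. A wire is live if
it enters a live gate. Other nodes and wires are \emph{dead}. Dead gates do not
affect live nodes, but we shall need them to retain functions found earlier.
All of $c_1,\dots,c_7$ are live, because $F$ depends on them.
Lemma~\ref{lem:three} with $m=j-1$ gives:
\begin{quote}
$(*)$\quad If two variables of the first block each have exactly one live
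wire, then these wires do not enter the same gate.
\end{quote}

We use two ways of removing the first block.
\begin{center}
\begin{tabular}{c|c|c|c}
mode & fixed variables & kept variable & loose variables\\ \hline
A & $c_6=0$ & $c_7$ & $c_1,\dots,c_5$\\
B & $c_4=0,\ c_6=1,\ c_7=0$ & $c_5$ & $c_1,c_2,c_3$
\end{tabular}
\end{center}
In each mode, $S_1$ equals the kept variable, whatever the values of the loose
ones. For a given mode, let $K$ be the least set of nodes that contains
\begin{itemize}
\item the six fixed and loose variables,
\item every gate that receives the only live wire of a loose variable, and
\item every live gate whose two operands are in $K$.
\end{itemize}
Let $q$ be the number of wires entering $K$ from outside, and let $|K|+r$ be
the number of live wires that start at nodes of $K$.

\begin{lem}\label{lem:remove}
In either mode, $o\notin K$, $r\geq0$ and $q+r\geq1$. By substituting for the
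fixed and loose variables and applying Lemma~\ref{lem:clean}, we obtain a clean
network with at least $6+q+r$ fewer gates that provides the packing of
$g_2,\dots,g_M$, with the kept variable in the role of $z$. In an
alternation-free network, only constants are substituted.
\end{lem}
\begin{proof}
Give the fixed variables their values. Consider a loose variable $c$ with
exactly one live wire, which enters a gate $\gamma$ whose other operand $h$ is
not one of the six variables. If some value of $c$ makes the connective of
$\gamma$ constant, give $c$ that value. Otherwise the connective is exclusive
or, or its negation, and $\mc{N}$ is a circuit. In that case substitute $h$ for
$c$, which again makes $\gamma$ constant. This creates no cycle, since $h$ is
live and the new wires enter only $\gamma$ and dead gates. Set all other loose
variables to $0$.

On every assignment, the nodes now have the values that they had in $\mc{N}$
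for some choice of the loose variables. So $o$ provides the packing of
$g_2,\dots,g_M$. By induction on the definition of $K$, all gates in $K$ are
now constant. Hence $o\notin K$. Every node of $K$ is live, so it has an
outgoing live wire, and $r\geq0$.

Let $n_2$ be the number of live gates with both operands in $K$, and $n_1$ the
number of live gates outside $K$ with an operand in $K$. Exactly $q$ gates of
$K$ have just one operand in $K$, so $|K|=6+n_2+q$. Counting the live wires
that start in $K$ at their other ends gives
\[
2n_2+q+n_1=6+n_2+q+r .
\]
Thus $n_2+q+n_1=6+q+r$ live gates have an operand in $K$. Each of them is now
constant or has a constant operand, and Lemma~\ref{lem:clean} applies.

Finally, suppose that $q=r=0$. Every node of $K$ then has exactly one live
wire, and following these wires leads to $o\notin K$. So $K$ is a forest of
trees directed towards their roots, and all leaves are among the six variables.
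It contains the gate fed by the loose variable $c_1$. Hence it contains a gate
whose operands are both leaves, contrary to $(*)$.
\end{proof}

So every block accounts for at least seven gates. If mode A guarantees no more
than seven, then the block is laid out much as in its definition.

\begin{lem}\label{lem:path}
Suppose that $q+r=1$ in mode A. Then there are a node $h\notin K$ and a path
$h\to\gamma_1\to\dots\to\gamma_n$ with $\gamma_1,\dots,\gamma_n\in K$ such
that:
\begin{enumerate}
\item the other operand of each $\gamma_i$ is one of $c_1,\dots,c_6$;
\item each $\gamma_i$ has exactly one outgoing live wire;
\item each of $c_1,\dots,c_5$ has exactly one live wire, and it enters some
$\gamma_i$.
\end{enumerate}
\end{lem}
\begin{proof}
First let $q=1$ and $r=0$. As above, $K$ is a forest directed towards its
roots. One wire enters it, from a node $h$. Let $\gamma_1,\dots,\gamma_n$ be
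the path from that wire to the root of its tree. The subtree of any other gate
of $K$ would contain a gate violating $(*)$, so $K$ has no other gates. The
variables $c_1,\dots,c_5$ are loose and have one live wire each, so these wires
enter $K$. This gives all three claims.

It remains to exclude $q=0$ and $r=1$. In this case no wire enters $K$, one
node $v\in K$ has two live wires, and all others have one. Consider the
connected components of $K$, ignoring directions. A component without $v$ is a
tree directed towards its root, and by $(*)$ it is a single variable. That
variable is not loose, since otherwise the gate it feeds would be in $K$. So
the component $C$ of $v$ contains $c_1,\dots,c_5$.

The nodes of $C$ have $|C|+1$ live wires, of which at least $|C|-1$ stay inside
$C$. So at most two leave $C$. Fix $c_6$ and $c_7$ to their passive values. If
one wire leaves $C$, then $\{c_1,\dots,c_5\}$ acts through one bit, contrary to
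Lemma~\ref{lem:three}.

If two wires leave, then $C$ is a tree when directions are ignored. It
therefore has a gate whose operands are two variables, and by $(*)$ one of them
is $v$. Fix $v$ to its passive value as well. Deleting $v$ from $C$ leaves at
most two trees, each with a single outgoing live wire. So the unfixed variables
among $c_1,\dots,c_5$ fall into at most two sets, each acting through one bit.
At most one of these five variables is fixed. Hence one of the index triples
$(1,2,3)$, $(1,2,5)$, $(3,4,5)$ consists of unfixed variables. Two members of
that triple lie in the same set. The parities in the triple alternate, so this
contradicts Lemma~\ref{lem:three}.
\end{proof}

\subsection{Recovering the packed functions}

The node $h$ of Lemma~\ref{lem:path} stands where $g_1$ stands in the
definition of the block. In a cyclic network, however, $h$ may depend on the
output of the block. The next definition allows for this.

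\begin{defn}
A node $h$ \emph{holds} a function $g$ of $x$ \emph{with sign} $e$ if
\begin{enumerate}
\item[(H1)] on the set of all assignments in which $z=e$ and every block is
transparent, the function of $h$ is $g$ or $\neg g$; and
\item[(H2)] every gate on a path from $z$ to $h$ has sign $e$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:hold}
In the situation of Lemma~\ref{lem:path}, let $e$ be the sign of the gate that
receives the live wire of $z$. Then $h$ holds $g_1$ with sign $e$.
\end{lem}
\begin{proof}
The node $h$ is live. So a path from one of $c_1,\dots,c_5$ to $h$ enters some
$\gamma_i$ and passes through $\gamma_n$. Its gates then lie in one strongly
connected component with $\gamma_1,\dots,\gamma_n$. This proves (H2). It also
shows that in a circuit there is no such path.

For (H1), call a \emph{context} an assignment to all inputs except
$c_1,\dots,c_5$ in which $c_6=1$, $c_7=0$ and all later blocks are transparent.
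Write $c=(c_1,\dots,c_5)$ and $\beta_t(c)=\beta(c,1,0;t)$. In a context we have
$F=\beta_{g_1(x)}(c)$, which takes both values as $c$ varies.

\emph{Circuits.} The value of $h$ depends only on the context. The gate
$\gamma_n$ computes $\chi(c,h)$ for a function $\chi$ that is the same in all
contexts, and $c$ influences $o$ only through $\gamma_n$. So in each context,
$\beta_{g_1(x)}$ equals $\chi(\cdot,h)$ or its negation. The functions
$\beta_0$ and $\beta_1$ differ when $c$ is passive and agree when $c_5=1$, so
they are neither equal nor complementary. Hence contexts with the same value of
$h$ have the same value of $g_1$. As $g_1$ is not constant, either $h=g_1$ in
all contexts or $h=\neg g_1$ in all contexts.

\emph{Alternation-free networks.} By monotonicity, the function of $o$ is $F$
itself. Fix a context. Let $o_y$ and $h_y$ be the values of $o$ and $h$ when
$\gamma_n$ is replaced by the constant $y$. They do not depend on $c$. By
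Lemma~\ref{lem:local}, they are the actual values of $o$ and $h$ when $y$ is
the actual value of $\gamma_n$. Since $F$ takes both values and $o_0\leq o_1$,
we have $o_y=y$. Thus $\gamma_n$ has the value of $F$ for every $c$. In
particular, if the first block is transparent and $z=e$, then $\gamma_n$ has
value $e$ and $h$ has value $h_e$.

It remains to show that $h_e=g_1(x)$. Make $c$ passive. Then $\gamma_n$ has
value $g_1(x)$ in every context. As $g_1$ is not constant, no $\gamma_i$ is
decided by its variable operand. So in the game from $\gamma_n$, a player who
leaves the path loses at once, and otherwise play reaches $h$. If the network
has no path from $\gamma_n$ to $h$, then $h_0=h_1=g_1(x)$. Otherwise all cycles
through $\gamma_n$ have sign $e$. Let $e=0$. A positional winning strategy for
Prover from $\gamma_n$ cannot allow a return to $\gamma_n$, since Refuter could
repeat that cycle and win. So Prover wins from $\gamma_n$ iff she wins from $h$
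when $\gamma_n$ is replaced by $0$. That is, $g_1(x)=h_0$. For $e=1$, the same
argument with the players exchanged gives $g_1(x)=h_1$.
\end{proof}

\begin{thm}[Packing Theorem]\label{thm:packing}
Consider either circuits, or alternation-free networks and monotone functions.
Let $g_1,\dots,g_L$ be non-constant, and let $\kappa$ be the least number of
gates of a network that provides all of them. Let $R\geq\kappa$, and let $F$ be
the packing of the sequence $g_1,\dots,g_L$ repeated $R$ times. Then the least
number of gates of a network that provides $F$ is exactly
\[
7LR+\kappa .
\]
\end{thm}
\begin{proof}
For the upper bound, add seven gates per block to an optimal network for
$g_1,\dots,g_L$. In a circuit, negations are absorbed into the connectives.

For the lower bound, take a clean network that provides $F$, and remove the
blocks one at a time, always the first. Call the current first block
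\emph{tight} if $q+r=1$ in mode A and $z$ has no dead wire. We remove a tight
block in mode B, which saves at least seven gates. Any other block can be
removed with a saving of at least eight gates. If $q+r\geq2$ in mode A, we use
mode A. Otherwise there is a dead gate, and we delete all dead gates and use
mode B.

The blocks form $R$ consecutive \emph{rounds} of $L$ blocks. If every round has
a block that is not tight, we save at least $7LR+R\geq7LR+\kappa$ gates, and we
are done. Otherwise, consider the first round whose blocks are all tight.

Observe first that if a node holds a non-constant function with sign $e$, then
so does its heir after a removal in mode B. Condition (H1) persists because the
substitution keeps $z$ and makes the removed block transparent. In an
alternation-free network, (H2) persists by the last claim of
Lemma~\ref{lem:clean}, as only constants are substituted. In a circuit we only
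use $e=0$, for which (H2) is trivial.

We claim that after each block of the chosen round, the functions of the round
met so far are all held with one common sign. Consider the next block of the
round. It is tight, so $z$ has exactly one outgoing wire. Let $e$ be the sign
of the gate that it enters. By Lemma~\ref{lem:hold}, the function of this block
is held with sign $e$. Let $h'$ hold an earlier function of the round with sign
$e'$. Then $h'\neq z$, since that function is not constant. If there is a path
from $z$ to $h'$, it begins with the only wire of $z$, and (H2) gives $e'=e$.
If there is none, then $h'$ does not depend on $z$ and holds its function with
either sign. So all functions met so far are held with sign $e$, and this
remains true when the block is removed. The claim follows.

After this round, $g_1,\dots,g_L$ are held with a common sign $e$. From then on
we remove all blocks in mode B, tight or not. In total we save at least $7LR$
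gates. Setting $z=e$ in what remains gives a network that provides
$g_1,\dots,g_L$, so at least $\kappa$ gates remain.
\end{proof}

\subsection{Hardness for a single variable}

\begin{lem}\label{lem:instance}
From $\Psi$ one can compute in polynomial time a number $s$ and a
recursion-free BES with $s+1$ operators and a designated variable, whose
function $F$ has the following properties. If $\Psi$ is true, then $F$ is the
function of a variable in a recursion-free BES with $s$ operators. If $\Psi$ is
false, then every circuit and every alternation-free network that provides $F$
has at least $s+1$ gates.
\end{lem}
\begin{proof}
Let $g_1,\dots,g_L$ be the library functions and $G$, so that $L=N+1$. Put
$R=N+k+1$ and $s=7LR+N+k$, and let $F$ be as in Theorem~\ref{thm:packing}. For
any cover $\mc{C}$, adding one equation with $7LR$ operators to
$\mc{E}_{\mc{C}}$ defines $F$. The cover $\mc{C}_0$ gives the required system
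with $s+1$ operators. If $\Psi$ is true, a cover of size $k+1$ gives one with
$s$ operators. If $\Psi$ is false, then $\kappa=N+k+1=R$ for both kinds of
network, by Lemmata~\ref{lem:cover} and~\ref{lem:lower}.
Theorem~\ref{thm:packing} then gives the bound $s+1$.
\end{proof}

\begin{thm}\label{thm:local}
Given an alternation-free open BES $\mc{E}$, a bound variable $X$ and a number
$s$, it is $\SP$-complete to decide whether some alternation-free BES with at
most $s$ operators has a bound variable with the same function as $X$. It is
$\PP$-complete to decide whether no such system has fewer operators than
$\mc{E}$. Hardness holds already for recursion-free $\mc{E}$.
\end{thm}
\begin{proof}
Hardness follows from Lemma~\ref{lem:instance} and the translation of
alternation-free systems into networks in Section~\ref{sec:prelim}. For
membership, we may assume $s<\op(\mc{E})$. Guess a constant, or a node of an
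alternation-free network with at most $s$ gates, and compare it with $X$ in all
environments.
\end{proof}

\section{Application}\label{sec:app}

A recursion-free system is a monotone circuit. In Lemma~\ref{lem:instance}, the
upper bounds use only $\wedge$ and $\vee$, whereas the lower bound allows all
binary connectives. The same instances therefore serve for every basis in
between.

\begin{cor}\label{cor:circuits}
Let $B$ be a set of connectives of arity at most two that contains $\wedge$ and
$\vee$. Let the size of a $B$-circuit be either its number of gates or its
number of binary gates. Given a single-output $B$-circuit $C$ and a number $s$,
it is $\SP$-complete to decide whether $C$ has an equivalent $B$-circuit of
size at most $s$. It is $\PP$-complete to decide whether $C$ has minimum size.
Both results hold under polynomial-time many-one reductions.
\end{cor}
\begin{proof}
For membership, guess a circuit and compare it with $C$ on all inputs. For
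hardness, let $C$ be the circuit with $s+1$ gates from
Lemma~\ref{lem:instance}. If $\Psi$ is true, it has an equivalent
$\{\wedge,\vee\}$-circuit with $s$ gates. Conversely, suppose that it has an
equivalent $B$-circuit of size at most $s$. Absorbing constants and unary gates
into the binary ones gives a circuit with at most $s$ gates that provides $F$.
So $\Psi$ is true.
\end{proof}

We return to the question of how far automatic minimisation can go.

\begin{cor}
In the setting of Theorem~\ref{thm:global}, Theorem~\ref{thm:local} or
Corollary~\ref{cor:circuits}, suppose that a polynomial-time algorithm with a
SAT oracle returns an equivalent smaller system whenever one exists, and
returns its input otherwise. Then the polynomial hierarchy collapses to
$\mathrm{P}^{\mathrm{NP}}$.
\end{cor}
\begin{proof}
The algorithm decides minimality, so $\PP\subseteq\mathrm{P}^{\mathrm{NP}}$.
\end{proof}

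The system $\mc{E}_{\mc{C}_0}$ shows what quotients miss. By
Lemma~\ref{lem:distinct}, no two of its variables have the same function. So no
equivalence on structure graphs that is sound in all environments can merge any
of them, however many Boolean laws it supports. The system may still have one
operator too many, and deciding whether it does is $\SP$-hard.

\section{Conclusions}\label{sec:concl}

We have shown that minimising the number of binary operators is $\SP$-complete
for open equation systems when all bound variables are kept, for
alternation-free systems when one variable is kept, and for single-output
circuits over the usual bases. In each case, recognising minimal systems is
$\PP$-complete. The Packing Theorem does not depend on the particular functions
used here. It reduces the exact circuit size of any list of non-constant
functions to that of one function, with polynomial overhead.

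The theorem does not cover one designated variable in systems with alternation.
Our proof uses that all cycles through a gate have the same sign. Without that
restriction, more sharing is possible. In the system
\[
(\mu U=H)\ (\nu V=H)\ (\mu X=f(U,V))\ (\mu H=g(x,X)),
\]
the variable $X$ has the function $f(g(x,0),g(x,1))$, although $g$ occurs only
once. Packing would have to take such sharing into account. Two further
questions are whether the results extend to the number of nodes of the
structure graph, where operators have unbounded arity, and whether
approximating the optimum within some constant factor is also $\SP$-hard.

\end{document}
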